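# NECESSARY AND SUFFICIENT DOMAIN CONDITIONS FOR CONVEX DUALITY BEYOND BARRELED SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Phi$ be a proper lower semicontinuous convex function on a product $X\times Z$ of separated locally convex spaces, and let the projection $D$ of its domain on $Z$ contain $0$. Suppose that $X$ is a separable Fréchet space, a weakly compactly generated Banach space, or the weak* dual of a metrizable space. We prove that strong duality holds for all such functions with the domain of $\Phi$ if and only if $0$ is in the intrinsic core of $D$ and the dual of $\operatorname{span}D$ has Šmulian's intersection property. This property is strictly weaker than barreledness. For general Fréchet spaces $X$ we obtain corresponding characterizations, in which the space $X$ is allowed to be enlarged.

## 1. Introduction

In 1999 Zălinescu [19, Theorem 3] collected seven sufficient conditions for the fundamental duality formula
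$$\inf\{\Phi(x,0)\mid x\in X\}=\max\{-\Phi^*(0,z^*)\mid z^*\in Z^*\},\tag{1}$$
where $\Phi$ is a proper convex function on $X\times Z$. Put $D=\Pr_Z(\operatorname{dom}\Phi)$ and $Z_0=\operatorname{span}D$. His condition (iv), which contains the one of Attouch and Brézis [2], asks that $X$ be a Fréchet space, $\Phi$ be lower semicontinuous (l.s.c.), $0$ belong to the intrinsic core of $D$, and $Z_0$ be barreled.

The later interiority conditions of [20, Theorem 2.7.1] and [16], like these seven, make the marginal function bounded above near the origin of $Z_0$. The closedness conditions of [3, 5] and the quasi interior conditions of [4] avoid this, but they involve the conjugate or the optimal value and cannot be tested on the domain.

Our purpose is to find the weakest condition that can be tested on the domain. For l.s.c. functions and a class of spaces $X$ which includes those listed in the abstract, it is the following (Theorem 6): $0$ is in the intrinsic core of $D$, and every decreasing sequence of nonempty weak* bounded closed convex subsets of $Z_0^*$ has a common point. For general Fréchet spaces, Theorem 7 gives the exact condition on $D$ when the variable $x$ ranges over $X\times X$, over all Fréchet spaces of density at most a given cardinal, or over all Fréchet spaces. Theorem 8 shows that "barreled" may be replaced by "$\sigma$-barreled" in condition (iv) precisely when $X$ has Corson's property (C).

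The sufficient conditions (Theorem 4) contain conditions (iv) and (vi) of [19, Theorem 3]. They give new cases when $Z_0$ is not metrizable or $X$ is not a Fréchet space, and they apply to marginal functions which are discontinuous for every compatible topology. For metrizable $Z_0$ we show that conditions (iv) and (v) are necessary in the same sense.

## 2. Barreledness notions

All spaces are real separated locally convex spaces, and $\kappa$ is an infinite cardinal. *Topological notions in a dual space, including boundedness, refer to the weak\* topology.* We write $\Lambda(X)$ for the proper convex functions on $X$ and $\Gamma(X)$ for the l.s.c. ones. The intrinsic core of a convex set $D$ is ${}^iD$; if $0\in D$, then $0\in{}^iD$ means that $\operatorname{cone}D$ is a linear space. The support function of $K$ is $\sigma_K$, and $\operatorname{dens}X$ is the least cardinality of a dense subset of $X$.

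We use the Krein–Šmulian theorem [9, §21.10]: a convex subset of the dual of a Fréchet space is closed if its intersection with the polar $U^\circ$ of each neighborhood $U$ of $0$ is closed.

Consider the following properties of a space $Z$:

- $(B_\kappa)$ every bounded subset of $Z^*$ with at most $\kappa$ elements is equicontinuous;
- $(S_\kappa)$ every family of at most $\kappa$ bounded closed convex subsets of $Z^*$ with the finite intersection property has a common point.

Spaces with $(B_{\aleph_0})$ are called *$\sigma$-barreled*. We call $Z$ a *Šmulian space* if it has $(S_{\aleph_0})$, because this intersection property was used by Šmulian [17] to characterize reflexivity.

**PROPOSITION 1.**

(a) *A barreled space has $(B_\kappa)$, and $(B_\kappa)$ implies $(S_\kappa)$.*

(b) *$Z$ is a Šmulian space if and only if for every bounded sequence $(z_n^*)\subset Z^*$ there is $z^*\in Z^*$ such that*
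$$\forall z\in Z:\ \langle z,z^*\rangle\le\limsup_n\,\langle z,z_n^*\rangle.\tag{2}$$

(c) *$Z$ has $(S_\kappa)$ for every $\kappa$ if and only if its Mackey topology is barreled.*

(d) *A metrizable Šmulian space is barreled.*

PROOF. (a) The first assertion is the Banach–Steinhaus theorem. Let $(K_i)_{i\in I}$ be a family as in $(S_\kappa)$ and fix $i_0\in I$. For each finite $F\subset I$ containing $i_0$ choose $z_F^*\in\bigcap_{i\in F}K_i$. By $(B_\kappa)$ the net $(z_F^*)$ is equicontinuous. It has a cluster point, which lies in every $K_i$.

(b) By separation, (2) says that $z^*\in\overline{\operatorname{conv}}\{z_m^*\mid m\ge n\}$ for all $n$. This gives necessity. For sufficiency take $z_n^*\in K_1\cap\dots\cap K_n$.

(c) The Mackey topology is barreled exactly when all bounded closed convex sets $K\subset Z^*$ are compact, and this implies every $(S_\kappa)$. Conversely, let $\ell$ belong to the closure of $K$ in $\mathbf R^Z$, which is compact. The sets $\{z^*\in K\mid |\langle z,z^*\rangle-\ell(z)|\le\varepsilon\}$, with $z\in Z$ and $\varepsilon>0$, have the finite intersection property. A common point must equal $\ell$, so $\ell\in K$.

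(d) Let $K\subset Z^*$ be bounded, closed and absolutely convex. If $(z_n^*)\subset K$ is a Cauchy sequence, (2) applied to $\pm z$ shows that it converges. Thus $K$ is sequentially complete, and $\operatorname{span}K$ is a Banach space with unit ball $K$. If $K$ were not equicontinuous, metrizability would give $z_n\to0$ with $\sigma_K(z_n)\ge n$. This contradicts the uniform boundedness principle in $\operatorname{span}K$. ∎

Neither implication in (a) can be reversed. Strong duals of Fréchet spaces are $\sigma$-barreled and need not be barreled [9, §§29, 31.7]. We shall use two other examples.

EXAMPLE 1. Let $\ell^\infty_\kappa(I)$ denote the space of all bounded real functions on a set $I$, with the seminorms $\sup_{i\in J}|z_i|$, where $J\subset I$ and $|J|\le\kappa$. Any $\kappa$ continuous functionals factor through a single Banach space $\ell^\infty(J)$ with $|J|\le\kappa$, so $(B_\kappa)$ holds.

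If $|I|>\kappa$, take an ultrafilter containing the complements of all these sets $J$. The pointwise limit of the coordinate functionals along it factors through no $\ell^\infty(J)$, so it is discontinuous. Hence even the Mackey topology is not barreled.

EXAMPLE 2. Let $Z=\ell^1([0,1])\oplus L^1[0,1]$ be the space of finite signed measures on $[0,1]$ without continuous singular part. Let $L$ be the space of bounded Lebesgue measurable functions (not classes), and give $Z$ the topology $\sigma(Z,L)$.

A bounded sequence $(f_n)\subset Z^*=L$ is uniformly bounded. By weak compactness in $L^2$ and Mazur's theorem, there are $g_n\in\operatorname{conv}\{f_m\mid m\ge n\}$ converging almost everywhere. Their pointwise limit $f$ along a free ultrafilter $\mathcal U$ therefore belongs to $L$. Treating the two parts of $\mu\in Z$ separately, we get
$$\langle\mu,f\rangle=\lim_{\mathcal U}\,\langle\mu,g_n\rangle\le\limsup_n\,\langle\mu,f_n\rangle .$$
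So $Z$ is a Šmulian space. The sequence $(d_n)$ of binary digit functions has no measurable pointwise cluster point [15]. Hence it is equicontinuous for no compatible topology, and no such topology is $\sigma$-barreled.

For the space $X$ we consider the properties:

- $(E')$ every sequentially closed convex subset of $X^*$ is closed;
- $(C_\kappa)$ every family of closed convex subsets of $X$ with empty intersection has a subfamily of at most $\kappa$ members with empty intersection.

Property $(C_{\aleph_0})$ is Corson's property (C) [6, 14]. For Banach spaces, $(E')$ is equivalent to the property $\mathcal E'$ of [12], by the Krein–Šmulian theorem. By the same theorem, a Fréchet space has $(E')$ when all the polars $U^\circ$ are sequential spaces. This covers separable Fréchet spaces, whose polars are metrizable. It also covers weakly compactly generated (in particular reflexive) Banach spaces, whose dual balls are Eberlein compact [1].

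The weak* dual of any metrizable space $E$ has $(E')$ too, since a weakly sequentially closed convex subset of $E$ is closed and hence weakly closed.

Finally, we say that the pair $(X,Z)$ has *property $(P)$* if $\Pr_{X^*}(K)$ is closed for every bounded closed convex set $K\subset X^*\times Z^*$. We shall need the elementary relation
$$\inf_{t>0}\ \sup_n\,(a_n-t/n)=\limsup_n a_n,\tag{3}$$
valid for bounded real sequences.

**PROPOSITION 2.** *Let $X$ be a Fréchet space.*

(a) *If $\operatorname{dens}X\le\kappa$ and $Z$ has $(S_\kappa)$, then $(X,Z)$ has $(P)$.*

(b) *If $X$ has $(C_\kappa)$ and $Z$ has $(B_\kappa)$, then $(X,Z)$ has $(P)$.*

(c) *If $X\ne\{0\}$ and $(X,Z)$ has $(P)$, then $Z$ is a Šmulian space.*

(d) *If $(X,Z)$ has $(P)$, so does $(X\times X,Z)$.*

PROOF. In (a) and (b) let $K\subset X^*\times Z^*$ be bounded, closed and convex. Put $A=\Pr_{X^*}(K)$, which is equicontinuous, and let $x_0^*\in\overline A$.

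(a) Let $M\subset X$ be dense with $|M|\le\kappa$. For finite $F\subset M$ and $n\ge1$, let $L_{F,n}$ be the closure of
$$\{z^*\mid \exists x^*:\ (x^*,z^*)\in K,\ |\langle x,x^*-x_0^*\rangle|\le1/n\ \ \forall x\in F\}.$$
These sets are nonempty, bounded, closed and convex, and they are directed downwards. So they have a common point $z_0^*$.

If $(x_0^*,z_0^*)\notin K$, there are $(x,z)\in X\times Z$ and $\varepsilon>0$ such that
$$\forall (x^*,z^*)\in K:\ \langle x,x^*-x_0^*\rangle+\langle z,z^*-z_0^*\rangle\le-\varepsilon .$$
Since $A$ is equicontinuous, we may take $x\in M$ after decreasing $\varepsilon$. Then $\langle z,z^*-z_0^*\rangle\le1/n-\varepsilon$ on $L_{\{x\},n}$. This is false for $z^*=z_0^*$ and $n>1/\varepsilon$. Hence $x_0^*\in A$.

(b) The closed convex sets $\{x\mid\langle x,a-x_0^*\rangle\ge1\}$, $a\in A$, have empty intersection. The same is then true with $a$ restricted to some $A_0\subset A$ with $|A_0|\le\kappa$. By separation, $x_0^*\in\overline{\operatorname{conv}}A_0$.

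For $a\in A_0$ choose $z_a^*$ with $(a,z_a^*)\in K$. These pairs form an equicontinuous set, so their closed convex hull is a compact subset of $K$. Its projection is a compact convex set containing $A_0$, and therefore $x_0^*$.

(c) Let $(z_n^*)$ be bounded, and take $x$, $u^*$ with $\langle x,u^*\rangle=-1$. By $(P)$, the set $\overline{\operatorname{conv}}\{(u^*/n,z_n^*)\mid n\ge1\}$ contains a point $(0,z^*)$. Evaluating at $(tx,z)$ gives $\langle z,z^*\rangle\le\sup_n(\langle z,z_n^*\rangle-t/n)$. Now (2) follows from (3).

(d) Let $K\subset X^*\times X^*\times Z^*$ be bounded, closed and convex, and let $(x_1^*,x_2^*)$ be in the closure of its projection. For a closed convex neighborhood $V$ of $x_1^*$ put
$$K_V=\{(v^*,z^*)\mid\exists u^*\in V:\ (u^*,v^*,z^*)\in K\}.$$
This bounded convex set is closed, because the first coordinates of the points of $K$ stay in a compact set. By $(P)$, $x_2^*\in\Pr_{X^*}(K_V)$. Thus the projection of $\{(u^*,z^*)\mid(u^*,x_2^*,z^*)\in K\}$ on $X^*$ meets every $V$. By $(P)$ again, it contains $x_1^*$. ∎

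REMARK 1. The first step in the proof of (b) is the easy half of Pol's dual description of property (C) [14].

## 3. Subdifferentiability criteria

In a barreled space, a function $f\in\Gamma(Z)$ with absorbing domain is continuous at $0$, and so subdifferentiable there (see [19, Proposition 1]). Subdifferentiability alone needs less.

**PROPOSITION 3.** *The following statements are equivalent:*

(a) *$Z$ is a Šmulian space;*

(b) *$\partial f(0)\ne\emptyset$ for every $f\in\Gamma(Z)$ with absorbing domain;*

(c) *$\partial f(0)\ne\emptyset$ for every finite $f\in\Gamma(Z)$.*

PROOF. (a) ⇒ (b) The sets $\partial_{1/n}f(0)$ are nonempty, closed, convex and decreasing, and their intersection is $\partial f(0)$. They are bounded because $\operatorname{dom}f$ is absorbing.

(b) ⇒ (c) is obvious.

(c) ⇒ (a) For a bounded sequence $(z_n^*)$ put
$$f(z)=\sup_n\,(\langle z,z_n^*\rangle-1/n).\tag{4}$$
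Then $f\in\Gamma(Z)$ is finite and $f(0)=0$. If $z^*\in\partial f(0)$, then $\langle z,z^*\rangle\le tf(z/t)$ for all $t>0$, and (3) gives (2). ∎

REMARK 2. Kalton [8] proved that the closed graph theorem for linear maps from a Mackey space into separable Banach spaces holds exactly when the weak* dual is sequentially complete. That condition is too weak here. The space $\ell^\infty$ with the Mackey topology $\tau(\ell^\infty,\ell^1)$ satisfies it, but (2) has no solution for the unit vectors of $\ell^1$.

## 4. The fundamental duality formula

For $\Phi\in\Lambda(X\times Z)$ we write $D_\Phi=\Pr_Z(\operatorname{dom}\Phi)$ and $h_\Phi(z)=\inf_x\Phi(x,z)$. Let $0\in D_\Phi$. Then (1) holds if $h_\Phi(0)=-\infty$, and otherwise (1) is equivalent to $\partial h_\Phi(0)\ne\emptyset$. We also consider the stable form of (1),
$$\forall x^*\in X^*:\ \big(\Phi(\cdot,0)\big)^*(x^*)=\min\{\Phi^*(x^*,z^*)\mid z^*\in Z^*\},\tag{5}$$
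which reduces to (1) for $x^*=0$.

**THEOREM 4.** *Let $\Phi\in\Gamma(X\times Z)$, $0\in{}^iD_\Phi$ and $Z_0=\operatorname{span}D_\Phi$. Then (5) holds in each of the following cases:*

(i) *$X$ has $(E')$ and $Z_0$ is a Šmulian space;*

(ii) *$X$ is a Fréchet space, $\operatorname{dens}X\le\kappa$ and $Z_0$ has $(S_\kappa)$;*

(iii) *$X$ is a Fréchet space with $(C_\kappa)$ and $Z_0$ has $(B_\kappa)$;*

(iv) *$X\neq\{0\}$ is a Fréchet space and $(X,Z_0)$ has $(P)$.*

PROOF. The value $\Phi^*(x^*,z^*)$ depends on $z^*$ only through its restriction to $Z_0$, and every element of $Z_0^*$ extends to $Z$. So we may assume that $Z=Z_0$, and then $D_\Phi$ is absorbing. By Propositions 1 and 2, $Z$ is a Šmulian space in all four cases, and $(X,Z)$ has $(P)$ in the last three.

For $c\in\mathbf R$ put $L_c=\{(x^*,z^*)\mid\Phi^*(x^*,z^*)\le c\}$ and $A_c=\Pr_{X^*}(L_c)$. Both sets are convex, and $L_c$ is closed.

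*Step 1: if $B\subset X^*$ is bounded, so is $L_c\cap(B\times Z^*)$.* Given $z\in Z$, take $t>0$ and $x$ with $(x,tz)\in\operatorname{dom}\Phi$. On the set in question,
$$t\langle z,z^*\rangle\le c+\Phi(x,tz)+\sigma_B(-x).$$
The same argument applies to $-z$.

*Step 2: $A_c$ is closed.* In cases (ii)–(iv), for each neighborhood $U$ of $0$ in $X$ the set
$$A_c\cap U^\circ=\Pr{}_{X^*}\big(L_c\cap(U^\circ\times Z^*)\big)$$
is closed, by Step 1 and $(P)$. So the Krein–Šmulian theorem applies.

In case (i), let $(x_n^*,z_n^*)\in L_c$ and $x_n^*\to x^*$. By Step 1 the sequence $(z_n^*)$ is bounded, so there is $z^*$ satisfying (2). For $(x,z)\in\operatorname{dom}\Phi$ we have
$$\langle x,x^*\rangle+\langle z,z^*\rangle\le\limsup_n\big(\langle x,x_n^*\rangle+\langle z,z_n^*\rangle\big)\le c+\Phi(x,z).$$
Hence $(x^*,z^*)\in L_c$. Thus $A_c$ is sequentially closed, and it is closed by $(E')$.

*Step 3: conclusion.* Consider the convex function $g(x^*)=\inf_{z^*}\Phi^*(x^*,z^*)$, and put $\varphi=\Phi(\cdot,0)$. We have $g\ge\varphi^*>-\infty$, and $g\not\equiv\infty$ because $\Phi^*$ is proper.

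If $g(x^*)$ is finite, the sets $\{z^*\mid\Phi^*(x^*,z^*)\le g(x^*)+1/n\}$ are nonempty, closed, convex and decreasing, and they are bounded by Step 1. They have a common point. So the infimum defining $g$ is always attained.

It follows that the sublevel sets of $g$ are the sets $A_c$, and $g$ is l.s.c. For $x\in X$,
$$g^*(x)=\sup_{x^*,z^*}\big(\langle x,x^*\rangle-\Phi^*(x^*,z^*)\big)=\Phi^{**}(x,0)=\varphi(x).$$
The biconjugate theorem gives $g=\varphi^*$, which is (5). ∎

REMARK 3. By Proposition 1(a), case (ii) contains conditions (iv) and (vi) of [19, Theorem 3]. The extension is strict already for $X=\{0\}$. Take $Z$ from Example 2 and the function (4) with $z_n^*=d_n$. If it were bounded above near $0$ for some compatible topology, then $(d_n)$ would be equicontinuous. So Theorem 4 applies to this function, while none of the seven conditions of [19, Theorem 3] holds for any compatible topology on $Z$.

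REMARK 4. The use of the Krein–Šmulian theorem follows Attouch and Brézis [2], and the reduction of (5) to a closedness property is known [3, 5]. The new step is to obtain closedness although the sets in Step 1 need not be relatively compact. Ursescu's theorem [18], the usual tool for barreled $Z_0$, is not available in this setting.

## 5. Necessity of the conditions

In this section $D=D_\Phi$ and $Z_0=\operatorname{span}D$. The first result produces counterexamples with a prescribed domain.

**PROPOSITION 5.** *Let $\Phi\in\Gamma(X\times Z)$ and $0\in D$.*

(a) *If $0\notin{}^iD$, then (1) fails for some $\Phi_1\in\Gamma(X\times Z)$ with $\operatorname{dom}\Phi_1=\operatorname{dom}\Phi$.*

(b) *Suppose that $0\in{}^iD$ and that (1) fails for a finite function $G_0\in\Gamma(Y\times Z_0)$. Then (1) fails for some $\Phi_1\in\Gamma((X\times Y)\times Z)$ with $\operatorname{dom}\Phi_1=\{(x,y,z)\mid(x,z)\in\operatorname{dom}\Phi\}$.*

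PROOF. Fix $u_0=(x_0,0)\in\operatorname{dom}\Phi$ and put
$$\Psi=\max\{\Phi-\Phi(u_0)-1,\,0\}.$$
Then $\Psi\in\Gamma(X\times Z)$ has the same domain as $\Phi$. For every $u$ in this domain, $\Psi((1-t)u_0+tu)=0$ for all small $t\ge0$.

(a) There is $w=(x_1,d)\in\operatorname{dom}\Phi$ such that $-td\notin D$ for all $t>0$. Define
$$\Phi_1(u)=\inf_{0\le t\le1/2}\Big[(1-t)\,\Psi\Big(\frac{u-tw}{1-t}\Big)-\sqrt t\,\Big].\tag{6}$$
The bracket is bounded below, and it is convex and l.s.c. in $(u,t)$. Since $t$ runs over a compact interval, $\Phi_1\in\Gamma(X\times Z)$. By convexity of $\operatorname{dom}\Phi$ we have $\operatorname{dom}\Phi_1=\operatorname{dom}\Phi$.

For $u=(x,0)$ the bracket is infinite unless $t=0$, so $h_{\Phi_1}(0)=0$. Taking $u=(1-t)u_0+tw$ gives $h_{\Phi_1}(td)\le-\sqrt t$ for $0<t\le1/2$. Hence $\partial h_{\Phi_1}(0)=\emptyset$.

(b) Extend each continuous affine minorant of $G_0$ to a continuous affine function on $Y\times Z$. The supremum $G$ of these extensions belongs to $\Gamma(Y\times Z)$ and extends $G_0$. Put
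$$\Phi_1(x,y,z)=\Psi(x,z)+G(y,z).\tag{7}$$
This function has the required domain.

Let $k=h_{G_0}$. By hypothesis $k(0)$ is finite and $\partial k(0)=\emptyset$. We have $h_{\Phi_1}(0)=k(0)$. For $z\in Z_0$ and small $t>0$ we have $h_\Psi(tz)=0$, because $0\in{}^iD$. Therefore
$$h_{\Phi_1}(tz)=k(tz)\le k(0)+t\,(k(z)-k(0)).$$
Any element of $\partial h_{\Phi_1}(0)$ would thus restrict to an element of $\partial k(0)$. So $\partial h_{\Phi_1}(0)=\emptyset$. ∎

We can now state the main result.

**THEOREM 6.** *Let $X$ have $(E')$, and let $\Phi\in\Gamma(X\times Z)$ with $0\in D$. The following statements are equivalent:*

(a) *$0\in{}^iD$ and $Z_0$ is a Šmulian space;*

(b) *formula (5) holds for every $\Phi_1\in\Gamma(X\times Z)$ with $D_{\Phi_1}=D$;*

(c) *formula (1) holds for every $\Phi_1\in\Gamma(X\times Z)$ with $\operatorname{dom}\Phi_1=\operatorname{dom}\Phi$.*

*The implication* (c) ⇒ (a) *is true for every $X$.*

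PROOF. (a) ⇒ (b) is Theorem 4(i), and (b) ⇒ (c) is obvious.

Assume (c). Proposition 5(a) gives $0\in{}^iD$. If $Z_0$ were not a Šmulian space, Proposition 3 would provide a finite $f\in\Gamma(Z_0)$ with $\partial f(0)=\emptyset$. Proposition 5(b), with $Y=\{0\}$, would then contradict (c). ∎

For Fréchet spaces without $(E')$ we have the following counterpart.

**THEOREM 7.** *Let $X\ne\{0\}$ be a Fréchet space, and let $\Phi\in\Gamma(X\times Z)$ with $0\in D$.*

(a) *Formula (1) holds for all $\Phi_1\in\Gamma((X\times X)\times Z)$ with $D_{\Phi_1}=D$ if and only if $0\in{}^iD$ and $(X,Z_0)$ has $(P)$.*

(b) *Let $\operatorname{dens}X\le\kappa$. Formula (1) holds for all Fréchet spaces $W$ with $\operatorname{dens}W\le\kappa$ and all $\Phi_1\in\Gamma(W\times Z)$ with $D_{\Phi_1}=D$ if and only if $0\in{}^iD$ and $Z_0$ has $(S_\kappa)$.*

(c) *Formula (1) holds for all Fréchet spaces $W$ and all $\Phi_1\in\Gamma(W\times Z)$ with $D_{\Phi_1}=D$ if and only if $0\in{}^iD$ and the Mackey topology of $Z_0$ is barreled.*

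(d) *Let $Z_0$ be metrizable. Formula (1) holds for all $\Phi_1\in\Gamma(X\times Z)$ with $\operatorname{dom}\Phi_1=\operatorname{dom}\Phi$ if and only if $0\in{}^iD$ and $Z_0$ is barreled.*

PROOF. Sufficiency follows from Theorem 4 and Propositions 1 and 2(d). The necessity of $0\in{}^iD$ follows from Proposition 5(a), after adding a dummy variable in case (a). It remains to obtain the conditions on $Z_0$.

(a) Suppose that a bounded closed convex set $K\subset X^*\times Z_0^*$ has a nonclosed projection $A$ on $X^*$. After a translation, $0\in\overline A\setminus A$. The function $G_0=\sigma_K\in\Gamma(X\times Z_0)$ is finite, and $\inf_xG_0(x,0)=0$. On the other hand, $G_0^*(0,z^*)=\infty$ for all $z^*$. So (1) fails for $G_0$, and Proposition 5(b) applies with $Y=X$.

(b) Let $(K_i)_{i\in I}$ be a family in $Z_0^*$ violating $(S_\kappa)$. Fix $i_0\in I$, and choose $z_F^*\in\bigcap_{i\in F}K_i$ for each finite $F\subset I$ containing $i_0$. On $\ell^1(I)\times Z_0$ define
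$$G_0(y,z)=\sup_F\Big(\langle z,z_F^*\rangle-\sum_{i\notin F}y_i\Big).$$
This function is finite, convex and l.s.c. The sums tend to $0$ as $F$ increases, so $G_0(y,0)\ge0=G_0(0,0)$. Thus $h_{G_0}(0)=0$. For the unit vectors $e_i$ and $t>0$ we have
$$G_0(te_i,z)\le\max\{\sigma_{K_i}(z),\ \sigma_{K_{i_0}}(z)-t\}.$$
Hence $h_{G_0}\le\sigma_{K_i}$ for every $i$, and $\partial h_{G_0}(0)\subset\bigcap_iK_i=\emptyset$. Proposition 5(b) now gives a counterexample with $W=X\times\ell^1(I)$, whose density is at most $\kappa$.

(c) This follows from (b) and Proposition 1(c).

(d) This follows from the last assertion of Theorem 6 and Proposition 1(d). ∎

Next we show that the hypothesis on $X$ in Theorem 4(iii) is exact.

**THEOREM 8.** *For a Fréchet space $X$ the following statements are equivalent:*

(a) *$X$ has $(C_\kappa)$;*

(b) *formula (5) holds for every $Z$ and every $\Phi\in\Gamma(X\times Z)$ such that $0\in{}^iD$ and $Z_0$ has $(B_\kappa)$;*

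(c) *$\inf_x\Phi(x,0)=\sup_{z^*}-\Phi^*(0,z^*)$ for every set $I$ and every finite $\Phi\in\Gamma(X\times\ell^\infty_\kappa(I))$.*

PROOF. (a) ⇒ (b) is Theorem 4(iii), and (b) ⇒ (c) follows from Example 1.

Suppose that (a) fails. Call a nonempty family of nonempty closed convex subsets of $X$ *$\kappa$-complete* if it is stable under intersections of at most $\kappa$ members. There is then a $\kappa$-complete family $\mathcal C_0$ with empty intersection. For a seminorm $p$ write $d_p(x,C)=\inf_{v\in C}p(x-v)$. We claim that for some $\kappa$-complete family $\mathcal C$ and some continuous seminorm $p$,
$$\delta:=\inf_{x\in X}\ \sup_{C\in\mathcal C}d_p(x,C)>0.\tag{8}$$

Assume the contrary, and let $p_1\le p_2\le\cdots$ define the topology of $X$. Inductively choose $x_n$ with $d_{p_n}(x_n,C)<2^{-n}$ for all $C\in\mathcal C_{n-1}$, and put
$$V_n=\{x\mid p_n(x-x_n)\le2^{-n}\},\qquad\mathcal C_n=\{C\cap V_n\mid C\in\mathcal C_{n-1}\}.$$
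Each $\mathcal C_n$ is $\kappa$-complete. For $C\in\mathcal C_0$, points chosen in $C\cap V_1\cap\dots\cap V_n$ form a Cauchy sequence, whose limit lies in $C\cap\bigcap_nV_n$. But $\bigcap_nV_n$ has at most one point. That point belongs to every member of $\mathcal C_0$, a contradiction. This proves (8).

The numbers $d_p(0,C)$, $C\in\mathcal C$, are bounded, since otherwise countably many members of $\mathcal C$ would have empty intersection. Take $I=\mathcal C$, $Z=\ell^\infty_\kappa(I)$ and
$$\Phi(x,z)=\sup_{C\in\mathcal C}\big(d_p(x,C)+z_C\big).$$
Then $\Phi$ is finite, convex and l.s.c., and $\inf_x\Phi(x,0)=\delta$.

Each $z^*\in Z^*$ depends only on the coordinates in some nonempty $J\subset\mathcal C$ with $|J|\le\kappa$. Choose $x\in\bigcap_{C\in J}C$, and put $z_C=-d_p(x,C)$ for all $C\in\mathcal C$. Then $z\in Z$, $\langle z,z^*\rangle=0$ and $\Phi(x,z)=0$. Hence $-\Phi^*(0,z^*)\le0<\delta$ for every $z^*$, and (c) fails. ∎

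REMARK 5. By Theorem 8, the implication (a) ⇒ (c) of Theorem 6 fails, for suitable $Z$ and $\Phi$, whenever $X$ is a Fréchet space without property (C). Martínez-Cervantes and Poveda [13] proved that, under the Proper Forcing Axiom, (C) and $(E')$ are equivalent for Banach spaces. Under that axiom, therefore, $(E')$ describes exactly the Banach spaces $X$ for which Theorem 6 is valid.

Condition (v) of [19, Theorem 3] replaces lower semicontinuity by a hypothesis denoted (Hx). The epigraph of $\Phi$ satisfies (Hx) if the following holds. Let $(x_n,z_n,r_n)\in\operatorname{epi}\Phi$ and $\lambda_n\ge0$ with $\sum\lambda_n=1$. If $\sum\lambda_n(z_n,r_n)$ converges and $\sum\lambda_nx_n$ is Cauchy, then $\sum\lambda_n(x_n,z_n,r_n)$ converges to a point of $\operatorname{epi}\Phi$. Condition (v) also has a converse.

**PROPOSITION 9.** *Let $X$ and $Z$ be metrizable, and let $\mathcal H$ be the class of functions in $\Lambda(X\times Z)$ whose epigraphs satisfy* (Hx). *Let $\Phi\in\mathcal H$ with $0\in D$. Then (1) holds for all $\Phi_1\in\mathcal H$ with $\operatorname{dom}\Phi_1=\operatorname{dom}\Phi$ if and only if $0\in{}^iD$ and $Z_0$ is barreled.*

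PROOF. Sufficiency is [19, Theorem 3(v)]. For necessity we argue as for Theorem 7(d). In Proposition 5, the lower semicontinuity of $\Phi$ served only to give that of $\Psi$ and $\Phi_1$. So it is enough to check that the functions (6) and (7), with $Y=\{0\}$, belong to $\mathcal H$.

Clearly $\Psi\in\mathcal H$. Let $u_n=(x_n,z_n)$, $r_n\ge\Phi_1(u_n)$ and $\lambda_n$ be as in (Hx), and put $z=\sum\lambda_nz_n$, $r=\sum\lambda_nr_n$.

For (6), fix $\varepsilon>0$ and write $u_n=(1-t_n)v_n+t_nw$, with $0\le t_n\le1/2$ and
$$\Psi(v_n)\le s_n:=(r_n+\varepsilon+\sqrt{t_n})/(1-t_n).$$
Put $t=\sum\lambda_nt_n$ and $\mu_n=\lambda_n(1-t_n)/(1-t)$. Apply (Hx) to the points $(v_n,s_n)\in\operatorname{epi}\Psi$ with the weights $\mu_n$. We find that $v=\sum\mu_nv_n$ exists and
$$(1-t)\Psi(v)\le r+\varepsilon+\sum\lambda_n\sqrt{t_n}\le r+\varepsilon+\sqrt t .$$
Hence $u=\sum\lambda_nu_n=(1-t)v+tw$ exists and $\Phi_1(u)\le r+\varepsilon$. Now let $\varepsilon\to0$.

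For (7), let $a$ be a continuous affine minorant of $G\in\Gamma(Z)$. Since $0\le\Psi(u_n)\le r_n-a(z_n)$, the series $s=\sum\lambda_n\Psi(u_n)$ converges. By (Hx), $u=\sum\lambda_nu_n$ exists and $\Psi(u)\le s$. The points $(z_n,r_n-\Psi(u_n))$ lie in the closed convex set $\operatorname{epi}G$, so $G(z)\le r-s$. Thus $\Phi_1(u)\le r$. ∎

REMARK 6. The closest earlier converse is due to Ernst and Théra [7]. They showed that, for the sum of two functions on a Banach space, the Moreau–Rockafellar–Robinson condition is necessary in a related sense. The idea of characterizing weak forms of barreledness by a class of test spaces comes from the linear closed graph theorems of Mahowald [10], Kalton [8] and Marquina [11].

## 6. Fenchel–Rockafellar duality

The usual change of variables carries these results to composite functions.

**THEOREM 10.** *Let $F\in\Gamma(X\times Y)$, let $A:X\to Y$ be linear and continuous, and put*
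$$\varphi(x)=F(x,Ax),\qquad D=\{Ax-y\mid(x,y)\in\operatorname{dom}F\}.$$
*Suppose that $0\in{}^iD$, and that $X$ and $Z_0=\operatorname{span}D$ satisfy one of the conditions* (i)–(iv) *of Theorem 4. Then*
$$\forall x^*\in X^*:\ \varphi^*(x^*)=\min\{F^*(x^*-A^*y^*,y^*)\mid y^*\in Y^*\},$$
$$\forall x\in\operatorname{dom}\varphi,\ \varepsilon\ge0:\ \partial_\varepsilon\varphi(x)=\{u^*+A^*y^*\mid(u^*,y^*)\in\partial_\varepsilon F(x,Ax)\}.$$

PROOF. Put $\Phi(x,y)=F(x,Ax-y)$. Then $\Phi\in\Gamma(X\times Y)$, $D_\Phi=D$ and $\Phi^*(x^*,-y^*)=F^*(x^*-A^*y^*,y^*)$. So the first formula is (5). By that formula, $x^*\in\partial_\varepsilon\varphi(x)$ if and only if
$$F(x,Ax)+F^*(x^*-A^*y^*,y^*)\le\langle x,x^*\rangle+\varepsilon$$
for some $y^*$. This inequality means that $(x^*-A^*y^*,y^*)\in\partial_\varepsilon F(x,Ax)$. ∎

In particular, let $F(x,y)=f(x)+g(y)$ with $f\in\Gamma(X)$ and $g\in\Gamma(Y)$, so that $D=A(\operatorname{dom}f)-\operatorname{dom}g$. Under the same hypotheses,
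$$\inf\{f(x)+g(Ax)\mid x\in X\}=\max\{-f^*(A^*y^*)-g^*(-y^*)\mid y^*\in Y^*\}.$$

REMARK 7. These statements extend conditions (v) and (vii) of [19, Theorems 6 and 8]. Since $(x,y)\mapsto(x,Ax-y)$ is an isomorphism, the converse in Theorem 6 also holds for general functions $F$. We do not claim it for functions with separated variables.
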